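\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\SA}{\mathcal{SA}}
\newcommand{\Punb}{\mathcal{P}_{\mathrm{unbound}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\graph}{graph}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{Short proofs of the geometric and computational\\ hardness of bilevel programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolte, L\^e, Pauwels and Vaiter proved that the value functions of polynomial bilevel programs are exactly the extended-real-valued semi-algebraic functions. We first prove this theorem with one formula and no case analysis. A positive factor with infimum zero makes the lower-level minimizers coincide with the zeros of a polynomial, even when there are no zeros. The same idea represents every lower semicontinuous function by a smooth bilevel program with one lower-level variable. We then derive their second main result, $\Sigma_2^p$-hardness, directly from quantified satisfiability. This shorter reduction lowers the degree from five to two and also covers pessimistic problems.
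\end{abstract}

\section{Introduction}
Given an upper-level objective $P\colon\RR^n\times\RR^m\to\RR$, a lower-level objective $Q\colon\RR^n\times\RR^m\to\RR$ and a box $\cY\subseteq\RR^m$, that is, a product of closed and possibly unbounded intervals, consider the bilevel program
\begin{equation}\label{eq:BP}\tag{BP}
\underset{x\in\RR^n}{\text{Minimize}}\quad P(x,y)
\qquad\text{s.t.}\qquad
y\in\Theta(x):=\argmin_{y'\in\cY}Q(x,y').
\end{equation}
Its optimistic and pessimistic \emph{value functions} are
\[
\varphi_o(x)=\inf_{y\in\Theta(x)}P(x,y),\qquad\qquad
\varphi_p(x)=\sup_{y\in\Theta(x)}P(x,y),
\]
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Unless stated otherwise, the value function is $\varphi:=\varphi_o$. The program is called \emph{polynomial} when $P$ and $Q$ are polynomials.

\subsubsection*{Motivations and objectives}
Bolte, L\^e, Pauwels and Vaiter \cite{BLPV} measured how badly \eqref{eq:BP} can behave without regularity at the lower level. Their main representation theorem, \cite[Theorem 2.12]{BLPV}, says that every semi-algebraic function $h\colon\RR^n\to\RR\cup\{\pm\infty\}$ arises from a polynomial program.\footnote{Numbering follows the arXiv version of \cite{BLPV} dated January 2025.} Their proof encodes four sets by polynomials: the graph of $h$, and the regions where $h$ is finite, $+\infty$ and $-\infty$. The last three polynomials switch terms of $Q$ on and off, and each region is then analyzed separately. Our objective is to show that this switching mechanism can be removed altogether.

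\subsubsection*{Zero sets are solution sets}
Suppose that $F\geq0$, that $W>0$, and that $Q=WF$ has infimum zero in $y$ for \emph{every} $x$. Then
\begin{equation}\label{eq:principle}
\Theta(x)=\{y\in\cY\mid F(x,y)=0\}\qquad\text{for every }x,
\end{equation}
whether the right-hand side is empty or not. There is thus no need to locate the points $x$ at which the lower level should have no solution. Here is a first illustration.

\begin{theorem}[Smooth representation of lower semicontinuous functions]\label{thm:smooth}
For every lower semicontinuous $f\colon\RR^n\to\RR\cup\{\pm\infty\}$, there are $C^\infty$ functions $P,Q$ such that $\varphi=f$ with $\cY=\RR$.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. In \cite[Theorem 1.1]{BLPV}, $f$ is assumed proper with closed domain, and $\cY=\RR^3$. That statement follows by adding two idle variables.

\subsubsection*{Contributions}
We reprove the two main results of \cite{BLPV} at full strength, without using any statement from that paper.
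\begin{enumerate}
\item \textbf{Geometric complexity}: Theorem~\ref{thm:main} is \cite[Theorem 2.12]{BLPV}. The construction is the single formula \eqref{eq:PQ}, and it relies only on the definition of a semi-algebraic set.
\item \textbf{Computational complexity}: Theorem~\ref{thm:hard} contains the $\Sigma_2^p$-hardness result \cite[Theorem 3.2]{BLPV}. The reduction uses neither subset sums nor penalties enforcing binary values.
\end{enumerate}
The separate representation theorems of \cite{BLPV} for bounded or convex lower levels are not revisited here.

\subsection*{A brief discussion of earlier work}
The closest work is \cite{BLPV}, and we know of no other proof of its main theorem. Both factors in \eqref{eq:PQ} are classical, and variants of both occur in \cite{BLPV}. One is the usual elimination of inequalities by slack variables, see \cite{Motzkin,Pecker}. The other is the textbook polynomial whose infimum is not attained. The simplification comes from multiplying them, so that \eqref{eq:principle} applies. Appendix~\ref{app:related} gives further credits, including those for the hardness proof.

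\section{Geometric hardness of polynomial bilevel programs}
We fix definitions in Section~\ref{sec:prelim}, prove the main theorem in Section~\ref{sec:main}, and compare the two constructions in Section~\ref{sec:summary}.

\subsection{Preliminaries}\label{sec:prelim}

\begin{definition}[Semi-algebraic sets and functions]\label{def:sa}
A set $S\subseteq\RR^d$ is \emph{semi-algebraic} if
\begin{equation}\label{eq:sa}
S=\bigcup_{i=1}^{\ell}\{p_i=0,\ q_{i1}>0,\ \dots,\ q_{ik}>0\}
\end{equation}
for some real polynomials $p_i,q_{ij}$. (A common $k$ is obtained by padding with the inequality $1>0$.) A function $h\colon\RR^n\to\RR\cup\{\pm\infty\}$ is \emph{semi-algebraic} if the sets $\{h\in\RR\}$, $\{h=+\infty\}$, $\{h=-\infty\}$ and $\graph h:=\{(x,t)\in\RR^n\times\RR\mid h(x)=t\}$ are semi-algebraic.
\end{definition}

As in \cite{BLPV}, the following classical theorem shows that value functions are semi-algebraic. Our construction does not use it.

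\begin{theorem}[Tarski--Seidenberg, see {\cite[Section 2.2]{BCR}}]\label{thm:TS}
A subset of $\RR^d$ defined by a finite formula built from polynomial equations and inequalities, Boolean connectives and quantifiers over $\RR$ is semi-algebraic.
\end{theorem}

\subsection{Value functions of polynomial bilevel programs}\label{sec:main}
Let $\SA$ be the class of semi-algebraic functions, and let $\Punb$ be the class of value functions of polynomial programs whose box $\cY$ is unbounded.

\begin{theorem}[Characterization of value functions {\cite[Theorem 2.12]{BLPV}}]\label{thm:main}
For every semi-algebraic $h\colon\RR^n\to\RR\cup\{\pm\infty\}$, there are an integer $m$ and polynomials $P,Q$ such that $\varphi=h$ with $\cY=\RR^m$. Conversely, every polynomial program over a box has a semi-algebraic value function. Hence
\[
\Punb=\SA.
\]
\end{theorem}

The idea is to write $h(x)$ as the infimum of one coordinate over the zeros of a polynomial $F(x,\cdot)\geq 0$. Taking $Q=F$ would fail, because $F(x,\cdot)$ may have minimizers without having zeros. A weight as in \eqref{eq:principle} removes these unwanted minimizers.

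\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $S:=\graph h\cup(\{h=-\infty\}\times\RR)$ is semi-algebraic by Definition~\ref{def:sa}, and
\begin{equation}\label{eq:inf}
h(x)=\inf\{t\mid(x,t)\in S\}\qquad\text{for all }x\in\RR^n.
\end{equation}
Write $S$ in the form \eqref{eq:sa}. For $y=(t,z,v)\in\RR\times\RR^k\times\RR$, put
\begin{equation}\label{eq:PQ}
P:=t,\qquad
Q:=\underbrace{\bigl(t^2+(1-tv)^2\bigr)}_{W(t,v)}\;
\underbrace{\prod_{i=1}^{\ell}\Bigl(p_i(x,t)^2+\sum_{j=1}^k\bigl(1-z_j^2\,q_{ij}(x,t)\bigr)^2\Bigr)}_{F(x,t,z)}.
\end{equation}
Fix $x$. We have $Q\geq0$, and $Q(x,t,0,1/t)=t^2F(x,t,0)\to0$ as $t\to0$, $t\neq0$. So the infimum of $Q(x,\cdot)$ is zero, and its minimizers are its zeros. Since $W$ never vanishes,
\[
\Theta(x)=\{(t,z,v)\mid F(x,t,z)=0\}.
\]
A real number $q$ is positive exactly when $\zeta^2q=1$ for some real $\zeta$. Thus the $i$th factor of $F$ vanishes for some $z$ exactly when $(x,t)$ lies in the $i$th piece of \eqref{eq:sa}. The set of values of $P$ on $\Theta(x)$ is therefore $\{t\mid(x,t)\in S\}$, and \eqref{eq:inf} gives $\varphi(x)=h(x)$.

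For the converse, take any polynomial program over a box. For real $s$, the relation $\varphi(x)<s$ is expressed by the formula
\[
\exists y\in\cY\ \ \forall y'\in\cY:\quad P(x,y)<s\ \text{ and }\ Q(x,y)\leq Q(x,y').
\]
The sets $\{\varphi=-\infty\}$, $\{\varphi=+\infty\}$ and $\graph\varphi$ are defined by requiring it, respectively, for all $s$, for no $s$, and for exactly those $s$ with $s>t$. By Theorem~\ref{thm:TS} they are semi-algebraic, and so is the projection $\{\varphi\in\RR\}$ of the graph.
\end{proof}

\begin{remark}
If the $p_i$ and $q_{ij}$ have degree at most $D$, then $\deg Q\leq2\ell(D+2)+4$. The linear dependence on $D$ noted in \cite[Remark 2.13]{BLPV} is thus retained. If no degree bound is required, a theorem of Motzkin reduces the number of lower-level variables to two, which is optimal; see Appendix~\ref{app:two}.
\end{remark}

\subsection{Summary and pessimistic problems}\label{sec:summary}
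Table~\ref{tab:compare} records what has been removed from the original proof.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Proof in \cite{BLPV} & Formula \eqref{eq:PQ}\\
\midrule
Sets encoded by polynomials & $4$ & $1$\\
Polynomials used as switches & $3$ & $0$\\
Cases in the analysis of $\Theta(x)$ & $3$ & $1$\\
Lower-level variables & $4\ell k+3$ & $k+2$\\
\bottomrule
\end{tabular}
\caption{The two constructions. In each column, the encoded sets are described by $\ell$ pieces with $k$ inequalities each.}
\label{tab:compare}
\end{table}

To obtain $\varphi_p=h$, build $Q$ from $-h$ and take $P=-t$. Moreover, wherever $h(x)$ is finite, every lower-level minimizer in \eqref{eq:PQ} has $t=h(x)$. A real-valued $h$ is therefore represented under any rule for selecting a minimizer.

\section{Computational hardness of polynomial bilevel programs}

\subsection{Preliminaries on quantified satisfiability}
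We start from the standard complete problem for $\Sigma_2^p$, the second level of the polynomial hierarchy.

\begin{problem}[Quantified satisfiability]\label{prob:qsat}
Let $\psi(s,t)$ be a conjunction of clauses, each with at most three literals, in the variables $s\in\{0,1\}^n$ and $t\in\{0,1\}^k$. Decide whether there is an $s$ such that $\psi(s,t)$ is false for all $t$.
\end{problem}

This problem is $\Sigma_2^p$-complete \cite{Stockmeyer,Wrathall}. It is usually stated for the disjunctive normal form $\neg\psi$.

A polynomial is \emph{multi-affine} if it has degree at most one in each variable. Its minimum over a cube is attained at a vertex, since each coordinate in turn can be moved to an endpoint without increasing the value.

\subsection{Quadratic bilevel optimization is $\Sigma_2^p$-hard}

\begin{theorem}[Hardness in degree two]\label{thm:hard}
For polynomials $P,Q$ of degree at most two with integer coefficients and $\cY=[0,1]^m$, it is $\Sigma_2^p$-hard to decide whether $\inf_x\varphi_o(x)<0$. The same holds for $\varphi_p$.
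\end{theorem}

Theorem 3.2 of \cite{BLPV} is the optimistic statement for a larger family of inputs: degree at most five, any bounded box and any threshold. It follows at once. Our reduction rests on the next lemma, in which $x$ only sets linear prices on a part $s$ of the lower-level variable.

\begin{lemma}\label{lem:price}
Let $H(s,t)$ be a multi-affine polynomial whose values on $\{0,1\}^{n+k}$ are nonnegative integers. Take $y=(s,t)$ and
\[
\cY=[0,1]^{n+k},\qquad P=-H(s,t),\qquad Q=H(s,t)-\langle x,s\rangle.
\]
\begin{enumerate}
\item If $H(\bar s,\cdot)$ has a zero in $\{0,1\}^k$ for each $\bar s\in\{0,1\}^n$, then $\varphi_o=\varphi_p=0$ everywhere.
\item Otherwise, $\varphi_o(x)\leq\varphi_p(x)\leq-1$ for some $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness $\Theta(x)$ is never empty. Since $H$ is multi-affine, $H\geq0$ on $\cY$.

\emph{First case.} Given $x$, choose a vertex $\bar s$ maximizing $\langle x,\cdot\rangle$ on $[0,1]^n$, and then a vertex $\bar t$ with $H(\bar s,\bar t)=0$. The point $(\bar s,\bar t)$ minimizes both terms $H$ and $-\langle x,s\rangle$ of $Q$. Every minimizer of their sum must then minimize both, so $H=0$ on $\Theta(x)$.

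\emph{Second case.} For some vertex $\bar s$, we have $H(\bar s,\cdot)\geq1$ on $\{0,1\}^k$, hence on $[0,1]^k$. Choose $L>\max_i\max_{\cY}|\partial H/\partial s_i|$ and set $x_i=L(2\bar s_i-1)$. Throughout $\cY$, the derivative $\partial Q/\partial s_i$ is negative if $\bar s_i=1$ and positive if $\bar s_i=0$. Every point of $\Theta(x)$ therefore has $s=\bar s$, and so $P\leq-1$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take an instance $\psi$ of Problem~\ref{prob:qsat}. After deleting repeated literals and tautological clauses, no variable occurs twice in a clause. Associate three affine functions $a_j,b_j,c_j$ with clause $j$: use $1-\xi$ for a literal $\xi$, use $\xi$ for a literal $\neg\xi$, and use $1$ for a missing literal. At a binary point, the multi-affine polynomial $\sum_ja_jb_jc_j$ counts the violated clauses. With this polynomial as $H$, Lemma~\ref{lem:price} gives optimal value at most $-1$ on yes-instances and $0$ on no-instances. This proves hardness in degree three, which already implies \cite[Theorem 3.2]{BLPV}.

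For degree two, use the identity
\begin{equation}\label{eq:quad}
abc=\min_{w\in\{0,1\}}\bigl(ab+w(1-a-b+c)\bigr),\qquad a,b,c\in\{0,1\}.
\end{equation}
Indeed, if $a=b=1$ the minimum is $c$, and otherwise $ab=0$ and $1-a-b+c\geq0$. With one new variable $w_j$ per clause, let
\[
H(s,t,w):=\sum_j\bigl(a_jb_j+w_j(1-a_j-b_j+c_j)\bigr).
\]
This polynomial is multi-affine, has degree at most two and integer coefficients, and can be written down in polynomial time. For binary $(s,t)$, its minimum over binary $w$ is the number of violated clauses. Lemma~\ref{lem:price}, with $(t,w)$ in place of $t$, gives the same conclusion as before.
\end{proof}

The coefficients are at most linear in the number of clauses, so hardness persists when they are written in unary. In degree one the problem is easy, since $\Theta(x)$ is then an explicit face of the box, independent of $x$.

\section{Conclusion}
Each of the two main theorems of \cite{BLPV} comes down to an elementary property of minimizers. A nonnegative function with infimum zero is minimized exactly at its zeros, which gives the representation theorem. If two functions have a common minimizer, then every minimizer of their sum minimizes both, which is the key step of the hardness proof.

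\appendix

\section{Smooth bilevel optimization}\label{app:smooth}
We use the same classical tool as \cite{BLPV}.

\begin{theorem}[Whitney, see {\cite[Theorem 2.29]{Lee}}]
For each closed $E\subseteq\RR^d$, there is a $C^\infty$ function $g\colon\RR^d\to\RR$ with $g^{-1}(0)=E$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The epigraph $\{(x,t)\in\RR^n\times\RR\mid f(x)\leq t\}$ is closed, so it is the zero set of a smooth function $g$. Put
\[
P(x,t)=t,\qquad Q(x,t)=\frac{e^{-t}}{1+g(x,t)^2}\;g(x,t)^2 .
\]
As $0\leq Q\leq e^{-t}$, the infimum of $Q(x,\cdot)$ is zero. By \eqref{eq:principle}, $\Theta(x)=\{t\in\RR\mid f(x)\leq t\}$, and the infimum of this set is $f(x)$.
\end{proof}

\section{Connection to earlier work}\label{app:related}
The polynomial $F$ in \eqref{eq:PQ} has the form of \cite[Equation (5)]{BLPV}, with slack variables shared among the pieces. Lifting semi-algebraic sets to algebraic ones is much older, and Motzkin \cite{Motzkin} and Pecker \cite{Pecker} proved finer results. The expression $au^2+(1-uv)^2$ appears in \cite{BLPV} as a \emph{summand} of $Q$. Its coefficient $a$ can be made zero precisely when $h(x)\neq+\infty$, and arranging this calls for the additional encodings. Used as a \emph{factor}, with $a=1$, the expression needs no information about $h$. Henrion, Korda and Lasserre \cite{HKL} represent algebraic functions, and certain piecewise polynomials, by the argmin of a polynomial in one variable. Infinite values do not arise there.

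Reductions from quantified formulas to multilevel programs go back to Jeroslow \cite{Jeroslow}. The reduction in \cite{BLPV} starts instead from the subset sum interval problem, whose hardness is extracted from \cite{EW}, and its authors note that it does not extend to pessimistic problems. An upper level acting through linear prices is familiar from Stackelberg pricing, where $\Sigma_2^p$-completeness is known for discrete lower levels \cite{GHRW,SC}. Selecting an endpoint by a linear price is also the model of the sign function in \cite[Example 2]{HKL}. Pessimistic problems with an integer convex quadratic lower level are shown to be $\Sigma_2^p$-hard in \cite{SV}. In Theorem~\ref{thm:hard}, all variables are continuous. Finally, \eqref{eq:quad} is the standard quadratization of a negative cubic monomial \cite{KZ,FD}, applied to $abc=ab-ab(1-c)$.

\section{The number of lower-level variables}\label{app:two}
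This refinement is not used above. It relies on Motzkin's theorem \cite{Motzkin}, recalled in \cite[Section 1]{Pecker}: each semi-algebraic subset of $\RR^d$ is the image of a real algebraic subset of $\RR^{d+1}$ under the projection forgetting the last coordinate.

\begin{proposition}
In Theorem~\ref{thm:main} one can always take $m=2$, but not always $m=1$.
\end{proposition}

\begin{proof}
Let $S$ be as in \eqref{eq:inf}. Summing the squares of the equations given by Motzkin's theorem yields a polynomial $F\geq0$ with $S=\{(x,t)\mid\exists z\in\RR,\ F(x,t,z)=0\}$. Choose an integer $N\geq1$ with $2N>\deg_zF$, and put
\[
P=t,\qquad Q=\bigl(t^{2N}+(1-tz)^2\bigr)F(x,t,z).
\]
The first factor is positive, and $Q(x,t,1/t)=t^{2N}F(x,t,1/t)\to0$ as $t\to0$. Now \eqref{eq:principle} and \eqref{eq:inf} give $\varphi=h$.

Next let $h(x)=-\infty$ for $x_1<0$ and $h(x)=+\infty$ for $x_1\geq0$, and suppose that $\varphi=h$ with $\cY=\RR$. For $x_1<0$ the set $\Theta(x)$ must be infinite, so the univariate polynomial $Q(x,\cdot)$ is constant. The polynomial $\partial Q/\partial y$ then vanishes on a nonempty open set, hence everywhere. Thus $\Theta(x)=\RR$ and $\varphi(x)<+\infty$ for all $x$, a contradiction.
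\end{proof}

\end{document}
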